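\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}^{n\times n}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}

\title{An elementary smoothed analysis of the low-rank approach\\to smooth semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
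The Burer--Monteiro method replaces the variable of a semidefinite program with $m$ equality constraints by $YY^*$, where $Y$ has $k$ columns. For smooth programs with a compact feasible set, Pumir, Jelassi and Boumal proved that a Gaussian perturbation of the cost makes every approximate second-order stationary point approximately optimal, with high probability, once $k$ is of order $\sqrt m$ up to logarithms. Their proof imports an eigenvalue overcrowding theorem of Nguyen. We give a short, self-contained proof of their result, over the real and the complex numbers, with the same rank condition, success probability and optimality gap. The overcrowding theorem is replaced by an induction that deletes one row and column at a time and uses only interlacing and the volume of an $\ell^1$ ball. The second-order analysis is reduced to a single expansion at an eigenvector. As by-products, the universal constant becomes explicit and the bound on the gap improves.
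\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\C$, and let $\Sy$ be the real vector space of self-adjoint $n\times n$ matrices over $\K$. Given $C,A_1,\dots,A_m\in\Sy$ and $b\in\R^m$, write $\A(X)=(\ip{A_i,X})_{i=1}^m$. Our subject is the semidefinite program
\begin{equation}\tag{SDP}\label{eq:SDP}
\min_{X\in\mathcal C}\ \ip{C,X},\qquad \mathcal C=\{X\in\Sy:\A(X)=b,\ X\succeq0\}.
\end{equation}
The substitution $X=YY^*$ of \citet{BM03,BM05} turns it into a smaller but non-convex problem:
\begin{equation}\tag{P}\label{eq:P}
\min_{Y\in\M}\ g(Y)=\ip{C,YY^*},\qquad \M=\M_k=\{Y\in\K^{n\times k}:\A(YY^*)=b\}.
\end{equation}
In the real case, under compactness and smoothness assumptions, \citet{BVB16,BVB20} showed that if $k(k+1)/2>m$, then for almost every $C$ all second-order stationary points (SOSPs) of~\eqref{eq:P} are optimal. An algorithm stopped after finitely many steps only returns an approximate SOSP. The main theorem of \citet{PJB18} covers such points, at the price of a random perturbation of $C$.

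The difficulty in that theorem is a statement about random matrices. A fixed matrix plus a Gaussian Wigner matrix with unit variance must be shown to have $k$ eigenvalues in a given window, of width a small multiple of $k/\sqrt n$, with probability only $e^{-\Omega(k^2)}$. The quadratic exponent is what allows $k\approx\sqrt m$, and the width of the window determines the optimality gap. The original proof takes this statement from \citet{Ngu18}. We show that it follows from a short induction.

\subsection*{Contributions}

We work in the setting of \citet{PJB18}, which includes the following regularity condition.

\begin{assumption}[Smooth manifold]\label{ass:smooth}
For each $k\le n$ with $\M_k\neq\emptyset$, the real span of $A_1Y,\dots,A_mY$ either has dimension $m$ at every $Y\in\M_k$, or has constant dimension as $Y$ ranges over an open neighborhood of $\M_k$.
\end{assumption}

We give a new proof of their result, stated in full as Theorem~\ref{thm:main}.

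\begin{theorem}[Informal]
Suppose Assumption~\ref{ass:smooth} holds, $\mathcal C$ is compact and $k=\tilde\Omega(\sqrt m)$. After Gaussian noise is added to $C$, with high probability all approximate SOSPs of~\eqref{eq:P} nearly attain the optimal value of~\eqref{eq:SDP}.
\end{theorem}

We keep the division of the original proof into two arguments, and simplify both.
\begin{enumerate}
\item Probabilistic argument (Lemmas~\ref{lem:prob} and~\ref{lem:crowd}). If a matrix has $d+1$ eigenvalues near zero, then deleting a well-chosen row and column leaves $d$ such eigenvalues, and the deleted column is almost orthogonal to their eigenvectors. This imposes $d$ conditions on a Gaussian vector which is independent of the remaining matrix. Summing over $d<k$ gives the quadratic exponent. We apply the resulting bound directly on the range of $Y$, which also removes the need for perturbation inequalities for sums of squared singular values.
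\item Deterministic argument (Lemma~\ref{lem:det}). We test the second-order condition using an eigenvector of the dual matrix instead of an arbitrary vector. Both error terms are then controlled by one squared norm.
\end{enumerate}
Beyond basic linear algebra and properties of Gaussian vectors, the proof uses only the three textbook facts listed under Notation.

\subsection*{Related work}

The use of smoothed analysis for low-rank factorizations, including the union bound over a net of dual matrices, is due to \citet{BBJN18}, who studied a penalized problem. \citet{PJB18} adapted it to~\eqref{eq:P}, and we reuse their net and their final duality computation. The rank-one test direction goes back to \citet{BM03,BM05} and \citet{JBAS10}.

\citet{CM22} give a different smoothed analysis in the real case, for costs drawn uniformly from a Frobenius ball. It reaches the threshold $k(k+1)/2>m$ and allows approximate feasibility. It relies on a volume bound for tubes around real algebraic varieties, and applies to windows of order $n^{-3}$ times the radius of the ball. It therefore does not yield the dependence on $n$ in Theorem~\ref{thm:main}.

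On the random matrix side, Lemma~\ref{lem:crowd} is an explicit Gaussian version of \citet[Cor.~1.17]{Ngu18}. Nguyen treats much more general entries. His method selects many columns simultaneously, and draws on restricted invertibility \citep{NY17} to control the dependence on $k$. Our argument combines two older ideas instead. One step of our induction is a resolvent-free form of the inequality with which \citet[proof of Thm.~2.1]{ESY09} bound the density of states. Induction on the number of eigenvalues through interlacing is used by \citet[Sec.~5]{APSSS17}, following \citet{CGK09}, to obtain an exponent linear in $k$ for arbitrary shifts. Passing to minors also underlies the level repulsion bound of \citet{ESY10}, which has a quadratic exponent but concerns fixed $k$ and unshifted matrices. Our observation is that iterating the one-step inequality already gives the quadratic exponent in a window of the required width, uniformly in the shift.

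\subsection*{Notation}

Matrix spaces carry the real inner product $\ip{A,B}=\Rea\Tr(A^*B)$ and its norm $\norm{\cdot}$. Operator norms are written $\opnorm{\cdot}$. The formula defining $\A$ makes sense for all square matrices and vanishes on skew-adjoint ones, and $\A^*(\mu)=\sum_i\mu_iA_i$. For $Y\in\K^{n\times k}$ we set $\sigma_k(Y)=\min_{\norm z=1}\norm{Yz}$, which is zero if $k>n$. For self-adjoint $H$, let $N_\tau(H)$ be the number of eigenvalues in $[-\tau,\tau]$, with multiplicity. We use the following facts.
\begin{itemize}
\item \emph{Courant--Fischer.} If $\norm{Hv}\le\tau\norm v$ on a subspace of dimension $k$, then $N_\tau(H)\ge k$.
\item \emph{Interlacing.} Deleting a row of $H$ and the matching column lowers $N_\tau$ by at most one.
\item \emph{Nets.} A subset of a ball of radius $\rho$ in a real Euclidean space of dimension at most $D$ contains a $t$-net with at most $(1+2\rho/t)^D$ points. (Take a maximal $t$-separated subset and compare volumes.)
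\end{itemize}

\section{Geometry and approximate optimality conditions}\label{sec:geometry}

We recall the definitions of \citet[Sec.~2]{PJB18}. Fix $Y\in\M$. The real-linear map $J(Z)=\A(ZY^*)$ has adjoint $J^*(\mu)=\A^*(\mu)Y$, and $G=JJ^*$ is the Gram matrix with entries $G_{ij}=\ip{A_iY,A_jY}$. With $G^\dagger$ its pseudo-inverse, put
\[
\Phi_Y=\A^*\circ G^\dagger\circ\A .
\]
The tangent space at $Y$ is $\mathrm T_Y\M=\ker J$. The orthogonal projector onto its orthogonal complement is $J^*G^\dagger J$, so the normal component $Z_\perp$ of any $Z\in\K^{n\times k}$ satisfies
\begin{equation}\label{eq:normal}
\norm{Z_\perp}^2=\ip{Z,J^*G^\dagger JZ}=\ip{ZY^*,\Phi_Y(ZY^*)}.
\end{equation}
The dual matrix at $Y$ is
\begin{equation}\label{eq:S}
S=S(Y)=C-\Phi_Y(CYY^*).
\end{equation}
Note that $C-S$ lies in the range of $\A^*$. The Riemannian gradient of $g$ is $2SY$, and its Riemannian Hessian is the form $2\ip{\dot Y,S\dot Y}$ on the tangent space. This is the meaning of the next definition.

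\begin{definition}[$(\varepsilon_g,\varepsilon_H)$-SOSP]
For $\varepsilon_g,\varepsilon_H\ge0$, a point $Y\in\M$ is an $(\varepsilon_g,\varepsilon_H)$-SOSP of~\eqref{eq:P} if
\[
\norm{2SY}\le\varepsilon_g\qquad\text{and}\qquad
\ip{\dot Y,S\dot Y}\ge-\varepsilon_H\norm{\dot Y}^2\quad\text{for all }\dot Y\in\mathrm T_Y\M .
\]
\end{definition}

\section{Smoothed analysis of approximate second-order points}\label{sec:main}

\begin{definition}[Gaussian Wigner matrix]
A Gaussian Wigner matrix with variance $\sigma_W^2>0$ is a random $W\in\Sy$ whose entries $W_{ij}$, $i\le j$, are independent centered Gaussians with $\mathbb E|W_{ij}|^2=\sigma_W^2$. For $\K=\C$, the off-diagonal entries are circularly symmetric.
\end{definition}

The theorem involves positive constants $R$ and $K$ such that
\begin{equation}\label{eq:RK}
\Tr X\le R\quad\text{for all }X\in\mathcal C,\qquad\quad \opnorm{\Phi_Y}\le K\quad\text{for all }Y\in\M .
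\end{equation}
They exist when $\mathcal C$ is compact and Assumption~\ref{ass:smooth} holds, since $G^\dagger$ is then continuous on the compact set $\M$. We make no other use of these two hypotheses. For every $Y\in\M$ and every cost matrix, \eqref{eq:S} and~\eqref{eq:RK} give
\begin{equation}\label{eq:dualbound}
\norm Y^2\le R\qquad\text{and}\qquad\norm{C-S}\le KR\opnorm C .
\end{equation}

The following is \citet[Thm.~3.1]{PJB18}, with a value for its universal constant $c_0$. We prove it in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:smooth} holds and $\mathcal C$ is compact, with $R,K$ as in~\eqref{eq:RK}. Let $W$ be a Gaussian Wigner matrix with variance $\sigma_W^2$, and fix $\delta\in(0,1)$. Take $c_0=4\cdot10^4$, or any larger number, and set
\[
L=\opnorm C+3\sigma_W\sqrt n,\qquad \kappa=RKL,\qquad
\Lambda=\log\Big(1+\frac{6\kappa\sqrt{c_0n}}{\sigma_W}\Big).
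\]
Assume that
\begin{equation}\label{eq:rank}
k\ge3\Big[\log n+\sqrt{\log(1/\delta)}+\sqrt{m\Lambda}\Big].
\end{equation}
Consider~\eqref{eq:SDP} and~\eqref{eq:P} with cost matrix $C+W$. Let $f^\star$ be the optimal value of the former and $g$ the objective of the latter. With probability at least $1-\delta-e^{-n/2}$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ satisfies
\begin{equation}\label{eq:gap}
0\le g(Y)-f^\star\le(\varepsilon_H+\varepsilon_g^2\eta)R+\frac{\varepsilon_g}2\sqrt R,
\qquad\text{where}\quad
\eta=\frac{c_0nK(2+KR)^2L}{9m\sigma_W^2\Lambda}.
\end{equation}
\end{theorem}

The proof shows slightly more: $\eta$ can be replaced by the smaller quantity
\begin{equation}\label{eq:etaprime}
\eta'=\frac{3c_0nK(1+KR)L}{\sigma_W^2k^2}.
\end{equation}

The probabilistic argument says that, after the perturbation, a small gradient forces $Y$ to be nearly rank deficient. The deterministic argument says that $S$ is nearly positive semidefinite at a nearly rank-deficient approximate SOSP. They are proved in Appendices~\ref{app:prob} and~\ref{app:det}.

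\begin{lemma}\label{lem:prob}
In the setting of Theorem~\ref{thm:main}, let $n\ge2$ and $t=\sigma_Wk/\sqrt{c_0n}$. With probability at least $1-\delta-e^{-n/2}$,
\[
\opnorm{C+W}\le4L\qquad\text{and}\qquad t\,\sigma_k(Y)\le\norm{S(Y)Y}\quad\text{for all }Y\in\M,
\]
where $S(Y)$ is formed with the cost matrix $C+W$.
\end{lemma}

\begin{lemma}\label{lem:det}
Suppose~\eqref{eq:RK} holds. For any cost matrix $C$, every $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ of~\eqref{eq:P} satisfies
\[
\lambda_{\min}(S)\ge-\varepsilon_H-3K(1+KR)\opnorm C\,\sigma_k(Y)^2 .
\]
\end{lemma}

Lemma~\ref{lem:prob} rests on the following estimate, proved in Appendix~\ref{app:crowd}. Each factor corresponds to the deletion of one row and column.

\begin{lemma}\label{lem:crowd}
Let $M\in\Sy$ be deterministic and let $W$ be a Gaussian Wigner matrix with variance $\sigma_W^2$. For all $\tau>0$ and all integers $k\ge1$,
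\[
\Prob\{N_\tau(M+W)\ge k\}\le\prod_{d=1}^{k-1}\frac n{d!}\Big(\frac{4\tau\sqrt n}{\sigma_W}\Big)^d .
\]
\end{lemma}

\section{Application}

The PhaseCut relaxation of phase retrieval \citep{WdAM15}, which is the main example of \citet{PJB18}, has $\K=\C$ and the $m=n$ constraints $X_{ii}=1$. Here $G=I_n$ and $\Phi_Y$ is an orthogonal projector. Thus Assumption~\ref{ass:smooth} holds, and we may take $R=n$ and $K=1$. Under~\eqref{eq:rank} and with the stated probability, \eqref{eq:etaprime} gives
\[
g(Y)-f^\star\le n\varepsilon_H+\frac{3c_0n^2(n+1)L}{\sigma_W^2k^2}\,\varepsilon_g^2+\frac{\sqrt n}2\,\varepsilon_g .
\]
The coefficient of $\varepsilon_g^2$ is smaller than the one in~\eqref{eq:gap} by a factor of at least $n/3$.

\section{Conclusion}

The smoothed guarantee for the low-rank approach can be proved in full without outside results from random matrix theory. The square root in the rank condition comes from a count: $k$ small eigenvalues impose $1+2+\dots+(k-1)$ conditions on the noise, while the dual matrix has only $m$ free parameters with which to meet them.

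\appendix

\section{Counting small eigenvalues: proof of Lemma~\ref{lem:crowd}}\label{app:crowd}

Let $p_d$ be the largest value of $\Prob\{N_\tau(H)\ge d\}$ over the principal submatrices $H$ of $M+W$, each given by a fixed set of indices. Since $p_1\le1$, it suffices to prove that
\begin{equation}\label{eq:recursion}
p_{d+1}\le\frac n{d!}\Big(\frac{4\tau\sqrt n}{\sigma_W}\Big)^dp_d\qquad\text{for all }d\ge1 .
\end{equation}
Fix a principal submatrix $H$, which we may assume has size at least $d+1$. Let $H_i$ be $H$ without its $i$th row and column, and let $a_i$ be the $i$th column of $H$ without its $i$th entry. Let the columns of $Q_i$ be orthonormal eigenvectors of $H_i$ for its $d$ eigenvalues of least modulus, chosen as a measurable function of $H_i$ alone.

We claim that if $N_\tau(H)\ge d+1$, then some index $i$ satisfies
\begin{equation}\label{eq:event}
N_\tau(H_i)\ge d\qquad\text{and}\qquad\norm{\Rea(Q_i^*a_i)}_1\le2\tau\sqrt n .
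\end{equation}
By interlacing, the first condition holds for every $i$, and hence $\opnorm{Q_i^*H_i}\le\tau$. Let $P$ be the spectral projector of $H$ for $[-\tau,\tau]$. Since $\Tr P\ge d$, some $i$ has $\norm{Pe_i}^2=P_{ii}\ge d/n$. The unit vector $v=Pe_i/\norm{Pe_i}$ then satisfies $\norm{Hv}\le\tau$ and $v_i=\sqrt{P_{ii}}\ge\sqrt{d/n}$. Let a prime denote deletion of the $i$th coordinate. From $(Hv)'=v_ia_i+H_iv'$ we get
\[
v_i\norm{Q_i^*a_i}\le\norm{Q_i^*(Hv)'}+\norm{Q_i^*H_iv'}\le2\tau .
\]
Thus $\norm{\Rea(Q_i^*a_i)}_1\le\sqrt d\,\norm{Q_i^*a_i}\le2\tau\sqrt n$, which proves the claim.

Now fix $i$. The first event in~\eqref{eq:event} depends only on $H_i$ and has probability at most $p_d$. The vector $a_i$ is independent of $H_i$, and is a deterministic shift of a vector with i.i.d.\ Gaussian entries. As $Q_i$ has orthonormal columns, conditionally on $H_i$ the $d$ entries of $\Rea(Q_i^*a_i)$ are independent Gaussians, with variance $\sigma_W^2$ if $\K=\R$ and $\sigma_W^2/2$ if $\K=\C$. In both cases their joint density is at most $\sigma_W^{-d}$. The $\ell^1$ ball of radius $2\tau\sqrt n$ in $\R^d$ has volume $(4\tau\sqrt n)^d/d!$. So~\eqref{eq:event} has probability at most $p_d\,(4\tau\sqrt n/\sigma_W)^d/d!$, and summing over $i$ gives~\eqref{eq:recursion}.\qed

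\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

We first bound $\opnorm W$ by the usual net argument. The unit sphere of $\K^n$ has a $\frac14$-net with at most $9^{2n}$ points, and $\opnorm W$ is at most twice the maximum of $|x^*Wx|$ over this net. Each $x^*Wx$ is a centered real Gaussian with variance at most $2\sigma_W^2$. Hence
\[
\Prob\{\opnorm{C+W}>4L\}\le\Prob\{\opnorm W>12\sigma_W\sqrt n\}\le9^{2n}\cdot2e^{-9n}\le e^{-n/2}.
\]

Next, since $n\ge2$ and $k$ is an integer, \eqref{eq:rank} implies
\begin{equation}\label{eq:consequences}
k\ge3,\qquad n\le e^{k/3},\qquad m\Lambda+\log(1/\delta)\le k^2/9 .
\end{equation}
Fix a $t$-net $\mathcal N$ of $\{B\in\operatorname{range}\A^*:\norm B\le4\kappa\}$ with $|\mathcal N|\le(1+8\kappa/t)^m$. As $8/k\le6$, we have $|\mathcal N|\le e^{m\Lambda}$. For $B\in\mathcal N$, apply Lemma~\ref{lem:crowd} with $M=C-B$ and $\tau=2t$. Here $4\tau\sqrt n/\sigma_W=8k/\sqrt{c_0}\le k/25\le e^{-3}k$. Using $k^d/d!\le e^k$ and~\eqref{eq:consequences}, we find
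\[
\Prob\{N_{2t}(C+W-B)\ge k\}\le\prod_{d=1}^{k-1}e^{4k/3-3d}=e^{-k(k-1)/6}\le e^{-k^2/9}\le\delta e^{-m\Lambda}.
\]
By a union bound, with probability at least $1-\delta-e^{-n/2}$,
\begin{equation}\label{eq:good}
\opnorm{C+W}\le4L\qquad\text{and}\qquad N_{2t}(C+W-B)<k\quad\text{for all }B\in\mathcal N .
\end{equation}

Assume~\eqref{eq:good}, and suppose that some $Y\in\M$ has $\norm{SY}<t\,\sigma_k(Y)$. Then the range of $Y$ has dimension $k$, and every $v=Yz$ in it satisfies $\norm{Sv}\le t\,\sigma_k(Y)\norm z\le t\norm v$. The matrix $C+W-S$ lies in the range of $\A^*$, and by~\eqref{eq:dualbound} its norm is at most $4KRL=4\kappa$. So $\norm{C+W-B-S}\le t$ for some $B\in\mathcal N$. It follows that $\norm{(C+W-B)v}\le2t\norm v$ on the range of $Y$. By Courant--Fischer, this contradicts~\eqref{eq:good}.\qed

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Let $\lambda=\lambda_{\min}(S)$, and choose unit vectors $x,z$ with $Sx=\lambda x$ and $\norm{Yz}=\sigma_k(Y)$. The matrix $Z=xz^*$ satisfies $\norm Z=1$, $SZ=\lambda Z$ and $\norm{ZY^*}=\sigma_k(Y)$. By~\eqref{eq:normal} and~\eqref{eq:RK}, its normal component obeys $\norm{Z_\perp}^2\le K\sigma_k(Y)^2$. The matrix $Z-Z_\perp$ is tangent and has norm at most one, and $\ip{Z,Z_\perp}=\norm{Z_\perp}^2$. Therefore
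\[
-\varepsilon_H\le\ip{Z-Z_\perp,S(Z-Z_\perp)}
=\lambda-2\lambda\norm{Z_\perp}^2+\ip{Z_\perp,SZ_\perp}
\le\lambda+3K\opnorm S\,\sigma_k(Y)^2 .
\]
Finally, $\opnorm S\le(1+KR)\opnorm C$ by~\eqref{eq:dualbound}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $n=1$, the compact set $\mathcal C$ has at most one point and there is nothing to prove. Let $n\ge2$ and work on the event of Lemma~\ref{lem:prob}. Any $(\varepsilon_g,\varepsilon_H)$-SOSP $Y$ of the perturbed problem then has $\sigma_k(Y)\le\varepsilon_g/(2t)$. Lemma~\ref{lem:det}, applied with the cost matrix $C+W$, gives $S\succeq-\beta I_n$ with
\[
\beta=\varepsilon_H+3K(1+KR)\cdot4L\cdot\frac{\varepsilon_g^2}{4t^2}=\varepsilon_H+\varepsilon_g^2\eta' .
\]
Let $X$ be optimal for the perturbed~\eqref{eq:SDP}. Since $YY^*\in\mathcal C$, we have $\A(YY^*-X)=0$, so $YY^*-X$ is orthogonal to $C+W-S\in\operatorname{range}\A^*$. Consequently,
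\[
0\le g(Y)-f^\star=\ip{S,YY^*-X}=\ip{SY,Y}-\ip{S,X}\le\frac{\varepsilon_g}2\sqrt R+\beta R .
\]
This is~\eqref{eq:gap} with $\eta'$ in place of $\eta$. Since $k^2\ge9m\Lambda$ and $3(1+KR)\le(2+KR)^2$, we have $\eta'\le\eta$, and the theorem follows.\qed

\end{document}
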